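\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf\textit{(#1).}}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\dbf}{\mathbf{d}}
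\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Bbf}{\mathbf{B}}
\newcommand{\Lbf}{\mathbf{L}}
\newcommand{\lag}[1]{\langle #1\rangle}

\title{Linearity of Spatial Averages Given Their Exact History in Sparse Noisy Networks: Sharp Rates, Uniform in Time Under Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial averaging has been proposed as the reason why linear models describe large nonlinear networks so well. The main theorem of Ahmed, Ahmed and Nozari asserts that the conditional mean of the next average state, given the current average state and noise, becomes linear as the network grows. We show that this assertion needs an additional hypothesis, supply one, and strengthen the conclusion. Consider a bounded-degree network of $N$ heterogeneous subsystems with measurable dynamics and noise satisfying a local Doeblin condition. We prove that \emph{the conditional mean is within $C\Gamma^{12}/\sqrt N$ of a linear function in $L^2$, even given the exact average states at all times $1,\dots,t$}. Here $C$ does not depend on $N$ or $t$, and $\Gamma$ measures how far one perturbation spreads. For independent noises and initial states, and bounded eighth moments, $\Gamma$ is bounded at each fixed time. It is bounded uniformly in time if, moreover, the network is contractive, with bounded states, regular transition laws and a graph of polynomial growth. For real-valued states, the whole averaged trajectory is within $C\Gamma^{12}\sqrt{t/N}$ of a linear Gaussian system in total variation. Among networks with bounded $\Gamma$, the rate $N^{-1/2}$ and the horizon $t=o(N)$ are both optimal.
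\end{abstract}

\section{Introduction}

A macroscopic sensor reports the sum of many microscopic signals. When models are fitted to such recordings of the resting brain, linear autoregressions predict at least as well as nonlinear alternatives~\cite{nozari}, although single neurons are strongly nonlinear. A theory of this effect should compare the best linear predictor with the best predictor of any kind. Since an average is rarely Markov, both predictors should have access to its history. Since recordings are long, the comparison should not deteriorate with time.

Ahmed, Ahmed and Nozari~\cite{aan} formulated the one-step version of this question for heterogeneous networks. Their main theorem states that, for $\rho$-mixing populations and at a fixed time, the conditional mean of the next average given the current averages of state and noise tends to a linear function. They give a rate only for i.i.d.\ subsystems, with conditioning on a ball. Their proof passes from a central limit theorem (CLT) to convergence of conditional means. That step is not valid in general, and Example~\ref{ex:counter} meets all their assumptions but violates the conclusion. We show that a local nondegeneracy condition on the noise restores linearity and leads to much stronger statements.

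\subsubsection*{Literature Review}

Conditional expectations are not continuous under weak convergence; sufficient conditions for continuity are given in~\cite{goggin,cp}. Conditioning one sum of independent variables on another goes back to Steck~\cite{steck}, with rates in~\cite{zabell,klp}. Dey and Terlov~\cite{dt} and Fang et al.~\cite{fang} obtain rates under dependence by Stein's method, for lattice-valued conditioning variables. Stoyanov~\cite{stoyanov} has recently quantified the linearization of regressions between i.i.d.\ sums in a smoothed Fourier metric. These results concern a conditioning vector of fixed dimension. For interacting particle systems, functional CLTs~\cite{dlly} describe the averaged trajectory in the weak topology, which does not control optimal prediction. That a Kalman filter should be nearly optimal for a large population of Markov chains is suggested heuristically in~\cite{cbm}.

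Our proofs use several known ideas: the splitting of transition kernels~\cite{nummelin}, its combination with integration by parts~\cite{bc}, the extraction of a conditionally independent part from a dependent sum~\cite{rollin,pp}, covariance identities based on resampling~\cite{chatterjee}, and physical dependence coefficients~\cite{wu}. The new step is Proposition~\ref{prop:ibp}, an approximate integration-by-parts formula for the averages of a nonsmooth network whose leading error does not grow with the number of conditioning variables.

\subsubsection*{Statement of Contributions}

All our positive results assume bounded degrees and a local Doeblin condition (Assumption~\ref{as:main}). Our \emph{first and main} result, Theorem~\ref{thm:main}, bounds the $L^2$ distance between the optimal and the linear predictor by $C\Gamma^{12}/\sqrt N$, where $\Gamma$ is the gain of Definition~\ref{def:gain}. The conditioning is exact and may include arbitrarily many past average states. The subsystems may be coupled, heterogeneous and discontinuous, with real or integer coordinates. \emph{Second}, for real-valued states, Theorem~\ref{thm:tv} approximates the law of the whole trajectory with error $C\Gamma^{12}\sqrt{t/N}$.

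\emph{Third}, Theorem~\ref{thm:gain} bounds $\Gamma$ from the model data when noises and initial states are independent and eighth moments are bounded. Nothing further is needed at a fixed time. Under contraction, boundedness, regularity and graph-growth conditions, the bound is uniform in time. Theorem~\ref{thm:sharp} shows that the resulting rate and horizon are optimal. \emph{Finally}, Theorem~\ref{thm:mixing} proves the conclusion of~\cite{aan}, in $L^1$, from second-moment bounds and a joint CLT at scale $\sqrt N$, with no bound on $\Gamma$. We do not treat the faster-growing normalizations that~\cite{aan} also allows.

\section{Notation}

For a vector, $|\cdot|$ is the $\ell^1$ norm and $\|\cdot\|$ the Euclidean norm. For a matrix, $\|\cdot\|$ is the spectral norm. We write $\|X\|_p=(\E|X|^p)^{1/p}$ for a random vector and $\|\phi\|_\infty=\sup|\phi|$ for a function. Test functions $\phi$ are bounded and Borel unless stated otherwise. We set $\lag s=1+|s|$, so that $\lag{s+s'}\le\lag s\lag{s'}$. The total variation distance is $\tv$. Unless stated otherwise, $C$ is a constant that may change from line to line and depends only on the parameters $n,m,D,\epsilon$ of Section~\ref{sec:main}.

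\section{Preliminaries: Resampling and Conditioning}

Let $F$ be a function of finitely many independent variables $\omega_\beta$, and let $F^\beta$ be its value when $\omega_\beta$ is replaced by an independent copy $\omega'_\beta$. Burkholder's inequality~\cite{burkholder}, followed by those of Minkowski and Jensen, gives the Efron--Stein type bound
\begin{equation}\label{eq:es}
\|F-\E F\|_p^2\le C\sum_\beta\|F-F^\beta\|_p^2,\qquad p\in\{2,4\}.
\end{equation}
Next, let $p$ be a $C^1$ probability density and $\varphi$ the density of $\Nc(0,\Sigma)$. Pinsker's inequality and the Gaussian logarithmic Sobolev inequality~\cite{gross} give, in any dimension,
\begin{equation}\label{eq:lsi}
4\,\tv(p,\varphi)^2\le\|\Sigma\|\int_{p>0}\|\nabla\log(p/\varphi)\|^2\,p .
\end{equation}
Lastly, we record a way to estimate conditional means through test functions.

\begin{lemma}\longthmtitle{From test functions to conditional means}\label{lem:trunc}
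Suppose that $|\E[W\phi(Y)]|\le e_1\|\phi(Y)\|_2+e_2\|\phi\|_\infty$ for all $\phi$. Then, for every $M>0$,
\[
\|\E[W|Y]\|_2^2\le e_1^2+2e_2M+\|W\|_4^4/M^2 .
\]
\end{lemma}
\begin{proof}
Write $\E[W|Y]=g(Y)$, and take $\phi=g1_{\{|g|\le M\}}$ and $z=\|\phi(Y)\|_2$. Then $z^2=\E[W\phi(Y)]\le e_1z+e_2M$, so $z^2\le e_1^2+2e_2M$. The rest of $\E g(Y)^2$ is at most $\E g(Y)^4/M^2\le\E W^4/M^2$.
\end{proof}

\section{Linearity of Spatial Averages Given Their Exact History}\label{sec:main}

\subsection{Problem Formulation}

As in~\cite{aan}, the network evolves according to
\begin{equation}\label{eq:model}
\xbf_i(s+1)=f_i\big(\xbf_{\Nc_i}(s),\wbf_i(s)\big),\qquad i=1,\dots,N,
\end{equation}
with states $\xbf_i\in\mathbb R^n$, noises $\wbf_i\in\mathbb R^m$ and measurable maps $f_i$. The set $\Nc_i$ lists the subsystems read by $i$, possibly including $i$. The macroscopic variables are
\[
\bar\xbf(s)=\frac1{\sqrt N}\sum_i\big(\xbf_i(s)-\E\xbf_i(s)\big),\qquad
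\bar\wbf(s)=\frac1{\sqrt N}\sum_i\big(\wbf_i(s)-\E\wbf_i(s)\big).
\]
In the terminology of~\cite{aan}, this normalization corresponds to residual factor $1$. Their main theorem asserts that $\E[\bar\xbf(t+1)\,|\,\bar\xbf(t)=\xi,\bar\wbf(t)=\omega]\to\Abf_\infty(t)\xi+\Bbf_\infty(t)\omega$, where $\Abf_\infty(t)$ and $\Bbf_\infty(t)$ are the regression matrices of the Gaussian limit.

\begin{example}\longthmtitle{Mixing does not imply linearity}\label{ex:counter}
Let $a_i,b_i,w_i(s)$ be independent uniform signs and $x_i(0)=a_i+\sqrt2\,b_i$. Let $x_i(s+1)=f(x_i(s))$, where $f(x)=x^3-6x$ on $[-3,3]$ and $f=0$ elsewhere. For signs $a,b$ we have $f(a+\sqrt2\,b)=a-\sqrt2\,b$. The subsystems are bounded and i.i.d., so assumptions (A1)--(A5) of~\cite{aan} hold. The covariances do not depend on $N$, and $\Abf_\infty=-1/3$, $\Bbf_\infty=0$.

Since $\sqrt2$ is irrational, $\bar x(t)$ determines both $\sum a_i$ and $\sum b_i$, and hence $\bar x(t+1)$. For $N=4k^2$, the event $\{\bar x(t)=1,\bar w(t)=0\}$ has positive probability, and on it $\bar x(t+1)=1\ne-1/3$. The failure persists on average: for every $N$, the mean-square gap between the conditional mean and $-\bar x(t)/3$ equals $8/3$.
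\end{example}

Thus an exact average can carry information that the CLT does not see. We ask whether noise removes this information, even from a long record.

\begin{problem}\longthmtitle{Optimality of linear prediction}\label{prob}
Bound the distance between $\E[\bar\xbf(t+1)\,|\,\bar\xbf(1),\dots,\bar\xbf(t),\bar\wbf(t)]$ and the best linear predictor, with the correct order in $N$ and, for stable networks, independently of $t$.
\end{problem}

We declare each coordinate of the state and of the noise to be either \emph{real} or \emph{integer}; integer coordinates take values in $\mathbb Z$. Real coordinates may be measured in any fixed units. Divide the space into \emph{cells} $c+[0,2)^n$ with \emph{corners} $c\in(2\mathbb Z)^n$, and let $[\xi]$ denote the corner of the cell containing $\xi$. For a list of vectors, $[\cdot]$ acts on each. Let $\nu$ be the product law whose integer coordinates are uniform on $\{0,1\}$ and whose real coordinates have density
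\[
q(u)\propto u^8(2-u)^8,\qquad 0<u<2 .
\]
Let $\nu_c$ be its translate by $c$. We use the same notation in the noise space.

\begin{assumption}\longthmtitle{Sparsity and local randomness}\label{as:main}
\begin{enumerate}[label=(B\arabic*)]
\item Each $\Nc_i$ has at most $D$ elements, and each subsystem belongs to at most $D$ of these sets, where $D\ge1$.
\item There are $\epsilon\in(0,1)$ and a random element $\ubf$ of a standard Borel space, which determines $\xbf(0)$, such that conditionally on $\ubf$:
\begin{enumerate}[label=(\alph*)]
\item the $\wbf_i(s)$ are independent, and the law of each dominates $\epsilon\nu_c$ for some corner $c$;
\item for each $i,s$ and each list $\xi$ of neighbor states, the law of $f_i(\xi,\wbf_i(s))$ dominates $\epsilon\nu_c$ for a corner $c$ that depends on $\xi$ only through $[\xi]$.
\end{enumerate}
The corners may depend on $i$, on $s$ and measurably on $\ubf$.
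\end{enumerate}
\end{assumption}

Since $q$ is bounded, a density bounded below on a cell dominates a multiple of $\nu_c$. For example, (B2) holds for $f_i(\xi,\wbf)=\tilde f_i(\xi)+\wbf$ if the $\tilde f_i$ have a common Lipschitz constant and the noises are independent of each other and of $\xbf(0)$, with densities uniformly bounded below on a fixed ball. One only has to choose units in which that ball is large. It also holds for uniformly bounded measurable $\tilde f_i$ with nondegenerate i.i.d.\ Gaussian noise. The element $\ubf$ permits arbitrary initial conditions and a noise component that is correlated in space and time.

\subsection{Reset Realizations}

Fix $t\ge1$. We arrange the variables on \emph{sites} $\alpha=(i,s)$, and call $s_\alpha=s$ the \emph{layer} of $\alpha$:
\[
\ybf_{(i,s)}=\xbf_i(s)\quad(0\le s\le t),\qquad \ybf_{(i,t+1)}=\wbf_i(t),\qquad \ybf_{(i,t+2)}=\xbf_i(t+1).
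\]
The set $P_\alpha$ of \emph{parents} of $\alpha=(i,s)$ is $\Nc_i\times\{s-1\}$ for $1\le s\le t$. It is empty for $s=0$ and $s=t+1$, and it is $(\Nc_i\times\{t\})\cup\{(i,t+1)\}$ for $s=t+2$. A site is a \emph{child} of each of its parents.

\begin{definition}\longthmtitle{Reset realization and its gain}\label{def:gain}
Give each site in layers $0,\dots,t+1$ a \emph{seed} $\omega_\alpha=(\chi_\alpha,U_\alpha,\zeta_\alpha)$. All components are independent, $\chi_\alpha$ is Bernoulli$(\epsilon)$, $U_\alpha\sim\nu$, and $\zeta_\alpha$ is arbitrary. Let $\zeta_{\le s}$ collect the $\zeta_\alpha$ in layers at most $s$. A \emph{reset realization} is a construction of the family $(\ybf_\alpha)$, with its correct joint law, in which layer $0$ is a function of $\zeta_{\le0}$,
\begin{equation}\label{eq:reset}
\ybf_\alpha=\begin{cases}
c_\alpha\big([\ybf_{P_\alpha}],\zeta_{\le s_\alpha}\big)+U_\alpha,&\chi_\alpha=1,\\
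g_\alpha\big(\ybf_{P_\alpha},\zeta_{\le s_\alpha}\big),&\chi_\alpha=0,
\end{cases}\qquad 1\le s_\alpha\le t+1,
\end{equation}
and layer $t+2$ is computed from~\eqref{eq:model}. The maps $c_\alpha,g_\alpha$ are measurable, and the values of $c_\alpha$ are corners. For $s_\alpha\ge1$ and $s_\beta\le t+1$, put
\[
\delta_{\alpha\beta}=\|\ybf_\alpha-\ybf_\alpha^\beta\|_8,\qquad r_{\alpha\beta}=\delta_{\alpha\beta}^{1/2}.
\]
The \emph{gain} $\Gamma$ is the least number in $[1,\infty]$ that bounds all row and column sums of the matrix $\big(\lag{s_\alpha-s_\beta}r_{\alpha\beta}\big)$.
\end{definition}

Under (B2), a reset realization exists. Generate $\ubf$ from $\zeta_{\le0}$, write each conditional law in (B2) as $\epsilon\nu_c$ plus a remainder, and sample the normalized remainder with a uniform variable $\zeta_\alpha$. Realizations are not unique, and our bounds hold for each of them. Through Section~\ref{sec:lin} we assume (B1) and fix a realization with $\Gamma<\infty$. Then the $\ybf_\alpha$ with $s_\alpha\ge1$ have finite eighth moments, and the row and column sums of $\lag{s_\alpha-s_\beta}\delta_{\alpha\beta}$ are at most $\Gamma^2$.

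Call a site $\gamma$ in layers $1,\dots,t+1$ \emph{silent} if $\chi_\gamma=1$ and $\chi_\alpha=1$ for all its children $\alpha$ with $s_\alpha\le t$. Let $I_s$ count the silent sites of layer $s$, and put $\kappa=\epsilon^{D+1}/(4D^2)$.

\begin{lemma}\longthmtitle{Silent sites}\label{lem:silent}
If $\gamma$ is silent, a change of $U_\gamma$ moves $\ybf_\gamma$ by the same amount and affects no other site, except possibly children of $\gamma$ in layer $t+2$. Moreover,
\[
\E I_s\ge4\kappa N,\qquad \P\{I_s<2\kappa N\}\le e^{-\kappa N/2}.
\]
\end{lemma}
\begin{proof}
The corner $[\ybf_\gamma]$ does not depend on $U_\gamma$, and by~\eqref{eq:reset} the children of $\gamma$ in layers at most $t$ see only this corner. This proves the first claim. Each site shares such a child with at most $D(D-1)$ other sites. A greedy choice therefore gives at least $N/D^2$ sites of layer $s$, no two of which share one. These sites are silent independently, each with probability at least $\epsilon^{D+1}$. Chernoff's bound completes the proof.
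\end{proof}

An \emph{index} $k$ consists of a layer $s_k\in\{1,\dots,t+2\}$ and a coordinate of the variables in that layer. We write $\alpha\in k$ if $s_\alpha=s_k$, and a subscript $k$ selects the coordinate. Define
\[
S_k=\sum_{\alpha\in k}\ybf_{\alpha,k},\qquad Y_k=\frac{S_k-\E S_k}{\sqrt N},\qquad \Sigma_{jk}=\E[Y_jY_k].
\]
Fix a nonempty set $\Oc$ of \emph{observed} indices in layers $1,\dots,t+1$. The symbols $S$, $Y$ and $\Sigma_\Oc$ denote the restrictions to $\Oc$.

Order the seeds by increasing layer, breaking ties arbitrarily, and define the \emph{reverse} martingale differences
\[
\dbf_{\alpha\beta}=\E[\ybf_\alpha|\omega_\gamma,\gamma\ge\beta]-\E[\ybf_\alpha|\omega_\gamma,\gamma>\beta]
=\E[\ybf_\alpha-\ybf_\alpha^\beta|\omega_\gamma,\gamma\ge\beta].
\]
The direction will matter in Proposition~\ref{prop:ibp}. We have $\|\dbf_{\alpha\beta}\|_8\le\delta_{\alpha\beta}$ and $\sum_\beta\dbf_{\alpha\beta}=\ybf_\alpha-\E\ybf_\alpha$. Let $F$ be a square-integrable function of the seeds. Since $\dbf_{\alpha\beta}$ integrates to zero over $\omega_\beta$, which $F^\beta$ does not involve,
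\begin{equation}\label{eq:cov}
\cov(S_j,F)=\sum_{\alpha\in j}\sum_\beta\E\big[\dbf_{\alpha\beta,j}(F-F^\beta)\big].
\end{equation}

\begin{lemma}\longthmtitle{Covariance of the averages}\label{lem:cov}
For every index $j$,
\begin{equation}\label{eq:covb}
\|Y_j\|_4\le C\Gamma^2,\qquad \sum_k\lag{s_j-s_k}|\Sigma_{jk}|\le C\Gamma^4,\qquad \|\Sigma_\Oc^{-1}\|\le C .
\end{equation}
If $\Sigma_\Oc a=b$ and $\Lambda=\operatorname{diag}(\lag{s_k-s})_{k\in\Oc}$ for some layer $s$, then
\begin{equation}\label{eq:inv}
\sum_{k\in\Oc}\lag{s_k-s}^{1/4}|a_k|\le C\|\Lambda a\|\le C\big(\|\Lambda b\|+\Gamma^4\|a\|\big).
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from~\eqref{eq:es} and $\sum_\beta(\sum_{\alpha\in j}\delta_{\alpha\beta})^2\le N\Gamma^4$. By~\eqref{eq:cov},
\[
N|\Sigma_{jk}|\le\sum_{\alpha\in j}\sum_\beta\sum_{\alpha'\in k}\delta_{\alpha\beta}\delta_{\alpha'\beta}.
\]
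Multiplying by $\lag{s_j-s_k}\le\lag{s_\alpha-s_\beta}\lag{s_{\alpha'}-s_\beta}$ and summing gives the second bound. For the third, condition on everything except the $U_\gamma$ at silent sites. By Lemma~\ref{lem:silent}, the conditional covariance of $Y$ is diagonal, with entries at least $I_{s_k}/(CN)$. The matrix $\Sigma_\Oc$ dominates its expectation.

The first inequality in~\eqref{eq:inv} is Cauchy--Schwarz, since $\sum_k\lag{s_k-s}^{-3/2}\le C$. The second is a commutator argument of the kind used in~\cite{jaffard}. We have $\Sigma_\Oc\Lambda a=\Lambda b+(\Sigma_\Oc\Lambda-\Lambda\Sigma_\Oc)a$. The entries of the commutator are at most $|s_j-s_k||\Sigma_{jk}|$ in absolute value, so its norm is at most $C\Gamma^4$ by Schur's test. Now apply $\Sigma_\Oc^{-1}$.
\end{proof}

\subsection{Integration by Parts for Spatial Averages}

Silent sites add independent noise to each average. We use this noise to transfer a perturbation of the averages from the test function to the probability measure. Define the score $\varsigma(u)=-q'(u)/q(u)$ for real coordinates and $\varsigma(u)=4u-2$ for integer coordinates. Under $\nu$ it is centered and has a finite fourth moment.

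\begin{lemma}\longthmtitle{Dimension-free shift estimate}\label{lem:shift}
Let $K\ge64$ and let $T$ be a vector with entries $T_k=\sum_{l=1}^{K_k}U_{kl}$, where $K_k\ge K$. Assume that the $U_{kl}$ are independent and that, for each $k$, they are all distributed as one coordinate of $\nu$. Put $\psi_k^\circ=K_k^{-1}\sum_l\varsigma(U_{kl})$. For each deterministic vector $h$ that is integer in the integer coordinates, and each $\phi$,
\[
\big|\E\big[\phi(T+h)-(1+h\cdot\psi^\circ)\phi(T)\big]\big|\le C\frac{|h|^2}K\|\phi(T)\|_2+C\frac{|h|^4}{K^2}\|\phi\|_\infty ,
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Since $\|\psi_k^\circ\|_2\le C/\sqrt K$, the left side is at most $(2+C|h|/\sqrt K)\|\phi\|_\infty$. We may therefore assume $|h|\le\sqrt K$. For a single coordinate with $K$ summands, we first construct a function $\lambda$ of the summands such that, for all $\phi$,
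\begin{equation}\label{eq:one}
\big|\E[\phi(T+h)-(1+\lambda)\phi(T)]\big|\le C\frac{h^4}{K^2}\|\phi\|_\infty,\qquad
\|\lambda-h\psi^\circ\|_2\le C\frac{h^2}K .
\end{equation}

\emph{Real coordinate.} The law of $T+h$ is that of $\sum u_l$ under the density $p_h(u)=\prod_lq(u_l-h/K)$. For $1\le j\le4$, let
\[
\pi_j=\frac{\partial_h^jp_h|_{h=0}}{p_0}=(-K)^{-j}\sum_{j_1+\dots+j_K=j}\frac{j!}{j_1!\cdots j_K!}\prod_l\frac{q^{(j_l)}(u_l)}{q(u_l)} .
\]
For $1\le j_l\le4$ the ratio $q^{(j_l)}/q$ is centered and square-integrable under $q$, because $q$ vanishes to order eight at the endpoints. Hence terms with different sets $\{l:j_l>0\}$ are orthogonal. There are at most $CK^j$ such sets, each with at most $C$ terms, so $\|\pi_j\|_2\le CK^{-j/2}$. These derivatives of $p_h$ vanish where $p_0$ does. By translation invariance, $\int|\partial_h^4p_h|=\E|\pi_4|\le CK^{-2}$ for all $h$. As $\pi_1=\psi^\circ$, Taylor's formula gives~\eqref{eq:one} with $\lambda=h\pi_1+h^2\pi_2/2+h^3\pi_3/6$.

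\emph{Integer coordinate.} Here $T$ is binomial, with mass function $b$. The case $h=0$ is trivial, and by symmetry we may take $1\le h\le\sqrt K\le K/8$. Put $v=2T/K-1$, so that $\psi^\circ=2v$. On $\{|v|\le1/2\}$,
\[
\theta:=\log\frac{b(T-h)}{b(T)}=\sum_{l=0}^{h-1}\log\frac{1+e_l}{1-e_l},\qquad e_l=\frac{Kv-2l-1}{K+1},
\]
with $|e_l-v|\le2h/K$ and $|e_l|\le3/4$. It follows that
\[
|\theta-h\psi^\circ|\le C\Big(hv^2+\frac{h^2}K\Big),\qquad |\theta|\le\frac{Ch}{\sqrt K}\big(1+\sqrt K|v|\big).
\]
Set $1+\lambda=e^\theta$ on this event and $1+\lambda=0$ off it. On the event, $|e^\theta-1-\theta|\le\theta^2e^{|\theta|}$ and $h\ge1$ give $|\lambda-h\psi^\circ|\le Ch^2K^{-1}e^{C\sqrt K|v|}$. Off it, $|\lambda-h\psi^\circ|\le3h$. Hoeffding's bound $\P\{\sqrt K|v|>z\}\le2e^{-z^2/2}$ now proves the second part of~\eqref{eq:one}. The error in the first part is at most $\|\phi\|_\infty\P\{|v+2h/K|>1/2\}\le2e^{-K/32}\|\phi\|_\infty$, which suffices.

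\emph{Several coordinates.} Construct $\lambda_k$ for each $k$, with $K_k$ in place of $K$. The law of $T_k+h_k$ differs from the signed measure $A\mapsto\E[(1+\lambda_k)1_A(T_k)]$ by at most $Ch_k^4/K^2$ in variation norm. The corresponding product measures thus differ by at most $\prod_k(1+Ch_k^4/K^2)-1\le C|h|^4/K^2$. The $\lambda_k$ are independent and $\sum_k\|\lambda_k\|_2\le C|h|/\sqrt K\le C$. Expanding the product,
\[
\Big\|\prod_k(1+\lambda_k)-1-\sum_k\lambda_k\Big\|_2\le C\Big(\sum_k\|\lambda_k\|_2\Big)^2\le C\frac{|h|^2}K .
\]
Also $\|\sum_k\lambda_k-h\cdot\psi^\circ\|_2\le C|h|^2/K$. The claim follows by Cauchy--Schwarz.
\end{proof}

For $k\in\Oc$, define the network scores
\[
\psi_k=\frac1{\max\{I_{s_k},\kappa N\}}\sum_{\gamma\in k\text{ silent}}\varsigma(U_{\gamma,k}),\qquad \Psi_k=\sqrt N\,\psi_k .
\]
Conditioning on the coins $\chi$ shows that $\|\Psi_k\|_4\le C$. Put $N_0=(2D+64)/\kappa$, and write $\ell_j=t+3-s_j$ for an index and $\ell_\beta=t+3-s_\beta$ for a site.

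\begin{proposition}\longthmtitle{Approximate Gaussian integration by parts}\label{prop:ibp}
If $N\ge N_0$, then for every index $j$, observed or not, and every $\phi$,
\[
\Big|\E\Big[\Big(Y_j-\sum_{k\in\Oc}\Sigma_{jk}\Psi_k\Big)\phi(Y)\Big]\Big|
\le\frac{C\Gamma^6}{\sqrt N}\|\phi(Y)\|_2+\frac{C\Gamma^{10}}{N^{3/2}}\Big(1+\frac{\ell_j}N\Big)^{1/4}\|\phi\|_\infty .
\]
\end{proposition}
\begin{proof}
Regard $\phi$ as a function of $S$, and write $\|\phi\|_2=\|\phi(S)\|_2$. We start from~\eqref{eq:cov} with $F=\phi(S)$.

\emph{Step 1: Conditioning.} Fix $\alpha\in j$ and $\beta$, and put $H=\dbf_{\alpha\beta,j}$ and $h=S^\beta-S$. Then $\|H\|_8\le\delta_{\alpha\beta}$, $\|h\|_8\le\Gamma^2$, and $h_k=0$ if $s_k<s_\beta$. The set $\Bc=\{\alpha,\beta\}\cup P_\alpha\cup P_\beta$ has at most $2D+3\le\kappa N$ elements. Call a site \emph{free} if it is silent and outside $\Bc$. Let $\Gc$ be generated by $\omega'_\beta$, all $\chi_\gamma$ and $\zeta_\gamma$, and the $U_\gamma$ at sites that are not free. Being free depends only on the coins, so given $\Gc$ the free $U_\gamma$ are independent with law $\nu$.

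We claim that $h$ and $H$ are $\Gc$-measurable. Let $\gamma$ be free. Since $\gamma\notin\{\beta\}\cup P_\beta$, it stays silent when $\omega_\beta$ is resampled. Thus $U_\gamma$ enters $S$ and $S^\beta$ additively and cancels in $h$. Next, $H$ is a difference of two integrals of $\ybf_{\alpha,j}$, one over the seeds before $\beta$ and one over the seeds up to $\beta$. If $\gamma<\beta$, then $U_\gamma$ is integrated out in both. If $\gamma>\beta$, its children also come after $\beta$, so $\gamma$ is silent for all values of the integration variables. As $\gamma\notin\{\alpha\}\cup P_\alpha$, Lemma~\ref{lem:silent} shows that the integrand does not depend on $U_\gamma$. This proves the claim.

\emph{Step 2: Linearizing each term.} Let $\Ec_\beta\in\Gc$ be the event that $I_s\ge2\kappa N$ whenever $\max\{1,s_\beta\}\le s\le t+1$. Then $\P(\Ec_\beta^c)\le\ell_\beta e^{-\kappa N/2}$. On $\Ec_\beta$, each of these layers has at least $\kappa N$ free sites. Apply Lemma~\ref{lem:shift} to their variables with $K=\kappa N$, conditionally on $\Gc$ and on the free variables of earlier layers, and then average over the latter.

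The lemma involves scores $\psi^\circ_k$ built from the $K_k$ free sites only. On $\Ec_\beta$, for $s_k\ge s_\beta$,
\[
\psi_k-\psi_k^\circ=\frac{K_k-I_{s_k}}{I_{s_k}}\psi^\circ_k+\frac1{I_{s_k}}\sum_{\gamma\in k\text{ silent},\ \gamma\in\Bc}\varsigma(U_{\gamma,k}).
\]
The conditional $L^2$ norm of this difference is at most $C\Xi/N$. Here $\Xi=1+\sum|\varsigma(U_\gamma)|$, summed over the sites of $\Bc$ that carry seeds, and $\|\Xi\|_4\le C$. With $Z=\phi(S^\beta)-\phi(S)-(h\cdot\psi)\phi(S)$, we obtain on $\Ec_\beta$
\[
|\E[Z|\Gc]|\le\frac CN\big(|h|^2+|h|\Xi\big)\E[\phi(S)^2|\Gc]^{1/2}+\frac C{N^2}|h|^4\|\phi\|_\infty .
\]
Off $\Ec_\beta$ we use $|\E[Z|\Gc]|\le C(1+|h|)\Xi\|\phi\|_\infty$. Step 1 and H\"older's inequality yield
\[
|\E[HZ]|\le C\delta_{\alpha\beta}\Big[\frac{\Gamma^4}N\|\phi\|_2+\Big(\frac{\Gamma^8}{N^2}+\Gamma^2\ell_\beta^{1/4}e^{-\kappa N/8}\Big)\|\phi\|_\infty\Big].
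\]
Now sum over $\alpha\in j$ and $\beta$, using $\ell_\beta\le\ell_j\lag{s_\alpha-s_\beta}$ and $\sum_{\alpha\in j,\beta}\lag{s_\alpha-s_\beta}\delta_{\alpha\beta}\le N\Gamma^2$. By~\eqref{eq:cov},
\begin{equation}\label{eq:step2}
\Big|\cov(S_j,\phi(S))-\sum_{k\in\Oc}\E[V_k\psi_k\phi(S)]\Big|\le C\Gamma^6\|\phi\|_2+\frac{C\Gamma^{10}}N\Big(1+\frac{\ell_j}N\Big)^{1/4}\|\phi\|_\infty,
\end{equation}
where $V_k=\sum_{\alpha\in j}\sum_\beta\dbf_{\alpha\beta,j}(S_k-S_k^\beta)$. Again by~\eqref{eq:cov}, $\E V_k=N\Sigma_{jk}$.

\emph{Step 3: Concentration of $V_k$.} View $V_k$ as a function of the independent pairs $(\omega_\gamma,\omega'_\gamma)$, and resample the pair at $\gamma$. Each of $\dbf_{\alpha\beta}$ and $\ybf_\alpha-\ybf_\alpha^\beta$ has $L^8$ norm at most $\delta_{\alpha\beta}$. Each is also a difference of two terms that change by at most $\delta_{\alpha\gamma}$ in $L^8$. So each changes by at most $2\min\{\delta_{\alpha\beta},\delta_{\alpha\gamma}\}\le2r_{\alpha\beta}r_{\alpha\gamma}$. Since $\delta_{\alpha\beta}\le\Gamma r_{\alpha\beta}$, the change of $V_k$ in $L^4$ is at most $2\Gamma b_{k\gamma}$, where
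\[
b_{k\gamma}=\sum_{\alpha\in j}\sum_\beta\sum_{\alpha'\in k}r_{\alpha\beta}\,r_{\alpha'\beta}\,(r_{\alpha\gamma}+r_{\alpha'\gamma}).
\]
Bound $\lag{s_j-s_k}$ by $\lag{s_\alpha-s_\beta}\lag{s_{\alpha'}-s_\beta}$ and sum over one site at a time. The definition of $\Gamma$ gives
\[
\max_{k,\gamma}\lag{s_j-s_k}b_{k\gamma}\le2\Gamma^3,\qquad\sum_{k,\gamma}\lag{s_j-s_k}b_{k\gamma}\le CN\Gamma^3 .
\]
By~\eqref{eq:es}, $\sum_k\lag{s_j-s_k}^2\|V_k-\E V_k\|_4^2\le CN\Gamma^8$. By Cauchy--Schwarz, $\sum_k\|V_k-\E V_k\|_4\le C\Gamma^4\sqrt N$. As $\|\psi_k\|_4\le C/\sqrt N$, replacing every $V_k$ by $N\Sigma_{jk}$ in~\eqref{eq:step2} costs at most $C\Gamma^4\|\phi\|_2$. Division by $\sqrt N$ finishes the proof.
\end{proof}

\subsection{Linearity Under Spatial Averaging}\label{sec:lin}

The main result follows because the score terms cancel in the residual of a linear regression.

\begin{theorem}\longthmtitle{Linear prediction is nearly optimal given the exact history}\label{thm:main}
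Let the network~\eqref{eq:model} satisfy Assumption~\ref{as:main}, let $t\ge1$, and let $\Gamma<\infty$ be the gain of a reset realization. Let $Y$ be the vector $(\bar\xbf(1),\dots,\bar\xbf(t),\bar\wbf(t))$, or any nonempty selection of its coordinates. Then $\cov(Y)$ is invertible and, with $\Lbf=\cov(\bar\xbf(t+1),Y)\cov(Y)^{-1}$,
\begin{equation}\label{eq:main}
\big\|\E[\bar\xbf(t+1)\,|\,Y]-\Lbf Y\big\|_2\le\frac{C\,\Gamma^{12}}{\sqrt N}.
\end{equation}
The constant $C$ depends only on $n,m,D$ and $\epsilon$.
\end{theorem}
\begin{proof}
Invertibility is part of Lemma~\ref{lem:cov}. Fix an index $j$ in layer $t+2$. Let $b=(\Sigma_{kj})_{k\in\Oc}$, $a=\Sigma_\Oc^{-1}b$ and $R=Y_j-a\cdot Y$. We must bound $\|\E[R|Y]\|_2$. It is at most $\|R\|_2\le\|Y_j\|_2\le C\Gamma^2$, which settles the case $N<N_0$.

Let $N\ge N_0$. From $a\cdot\Sigma_\Oc a\le\Sigma_{jj}$ and~\eqref{eq:covb} we get $\|a\|\le C\Gamma^2$. Take $s=t+2$ in~\eqref{eq:inv}. Then $\lag{s_k-s}=\ell_k$ and $\|\Lambda b\|\le C\Gamma^4$, so
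\[
\sum_k\ell_k^{1/4}|a_k|\le C\Gamma^6,\qquad\text{and hence}\qquad\|R\|_4\le C\Gamma^8 .
\]
Apply Proposition~\ref{prop:ibp} to $j$ and to each $k\in\Oc$, and combine the results with weights $1$ and $-a_k$. The terms in $\Psi$ cancel because $b-\Sigma_\Oc a=0$. This leaves
\[
|\E[R\phi(Y)]|\le C\Gamma^{12}N^{-1/2}\|\phi(Y)\|_2+C\Gamma^{16}N^{-3/2}\|\phi\|_\infty .
\]
Lemma~\ref{lem:trunc} with $M=\Gamma^4\sqrt N$ gives $\|\E[R|Y]\|_2^2\le C\Gamma^{24}/N$.
\end{proof}

By orthogonality, no nonlinear function of $Y$ improves on the mean-square error of the linear predictor by more than $C\Gamma^{24}/N$. The setting of~\cite{aan} is the case $Y=(\bar\xbf(t),\bar\wbf(t))$. If the covariances converge and $\bar\wbf(t)$ is independent of $\bar\xbf(t)$, as assumed there, then $\Lbf\to[\Abf_\infty(t)\ \Bbf_\infty(t)]$. Theorem~\ref{thm:main} itself does not need these limits to exist.

The same proposition also controls the law of the trajectory. By successive regression, a centered Gaussian trajectory is the output of a linear system $\xi(s+1)=\sum_{s'\le s}\Abf(s,s')\xi(s')+e(s)$ with independent Gaussian innovations $e(s)$.

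\begin{theorem}\longthmtitle{The trajectory is close to that of a linear Gaussian system}\label{thm:tv}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that all state coordinates are real, and let $Y=(\bar\xbf(1),\dots,\bar\xbf(t))$. Then
\begin{equation}\label{eq:tv}
\tv\big(\operatorname{Law}(Y),\Nc(0,\cov(Y))\big)\le C\,\Gamma^{12}\sqrt{t/N}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $t\le N$ and that $N$ exceeds a large constant. Let $\Ec$ be the event that $I_s\ge2\kappa N$ for $1\le s\le t$, and put $\Q=\P(\cdot|\Ec)$. Then $\tv(\P,\Q)=\P(\Ec^c)\le Ne^{-\kappa N/2}\le1/2$.

Fix $k\in\Oc$ and put $W_k=(\Sigma_\Oc^{-1}Y)_k-\Psi_k$. Let $a$ be column $k$ of $\Sigma_\Oc^{-1}$. Taking $s=s_k$ in~\eqref{eq:inv} gives $|a|\le C\Gamma^4$, and so $\|W_k\|_4\le C\Gamma^6$. Summing Proposition~\ref{prop:ibp} with weights $a_j$ and using $\ell_j\le3N$, we find
\[
|\E[W_k\phi(Y)]|\le C\Gamma^{10}N^{-1/2}\|\phi(Y)\|_2+C\Gamma^{14}N^{-3/2}\|\phi\|_\infty .
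\]
The same bounds hold under $\Q$, with a larger $C$. Indeed, $\Ec^c$ contributes at most $C\Gamma^6\P(\Ec^c)^{1/2}\|\phi\|_\infty$ to the left side and at most $\P(\Ec^c)^{1/2}\|\phi\|_\infty$ to $\|\phi(Y)\|_2$. Lemma~\ref{lem:trunc} with $M=\Gamma^4\sqrt N$ gives $\E_\Q\big[\E_\Q[W_k|Y]^2\big]\le C\Gamma^{20}/N$.

On $\Ec$, given everything but the silent $U_\gamma$, the density of $Y$ is a translate of one of finitely many compactly supported $C^1$ functions. Hence $Y$ has a $C^1$ density $p$ under $\Q$. Integration by parts in each silent $U_{\gamma,k}$ gives $\E_\Q[\partial_k\phi(Y)]=\E_\Q[\Psi_k\phi(Y)]$ for smooth compactly supported $\phi$. With $\varphi$ the density of $\Nc(0,\Sigma_\Oc)$, this says that $\partial_k\log(p/\varphi)(Y)=\E_\Q[W_k|Y]$. There are $nt$ indices, and $\|\Sigma_\Oc\|\le C\Gamma^4$ by~\eqref{eq:covb}. Thus~\eqref{eq:lsi} gives $\tv(p,\varphi)^2\le C\Gamma^{24}t/N$. Adding $\tv(\P,\Q)$ proves the claim.
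\end{proof}

\subsection{Time-Uniform Bounds}

To finish the solution of Problem~\ref{prob}, we bound the gain from the data of the model. Draw an edge from each $j\in\Nc_i$ to $i$. Let $G(k)$ be the largest number of nodes that can be reached from one node, or that can reach one node, by directed walks of length $k$. Always $G(k)\le D^k$. For the index neighborhoods of~\cite{aan} we have $G(k)=O(k)$. For its Euclidean neighborhoods in $\mathbb R^d$, with a bounded number of subsystems per unit ball, $G(k)=O(k^d)$.

\begin{theorem}\longthmtitle{Bounds on the gain}\label{thm:gain}
Assume {\rm(B1)}. Let all $\xbf_i(0)$ and $\wbf_i(s)$ be mutually independent, and let the dominations in {\rm(B2)} hold unconditionally, with nonrandom corners. Suppose that $\|\xbf_i(s)\|_8$ and $\|\wbf_i(s)\|_8$ are at most $M$ for all $i,s$.
\begin{enumerate}[label={\rm(\roman*)}]
\item There is a reset realization with $\Gamma\le C(1+\sqrt M)\sum_{k=0}^{t+1}(k+2)G(k)$.
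\item Suppose also that the states lie in a bounded set, and that $f_i(\xi,\wbf_i(s))$ has a jointly measurable density $p_{is}(\xi,\cdot)$ with respect to Lebesgue measure in the real coordinates and counting measure in the integer ones. Suppose that, for some norm $|\cdot|_*$ and all $i,s,\xi,\xi'$, with $\wbf=\wbf_i(s)$,
\begin{gather}
\E|f_i(\xi,\wbf)-f_i(\xi',\wbf)|_*\le\sum_{j\in\Nc_i}c_{ij}|\xi_j-\xi_j'|_*,\qquad c_{ij}\ge0,\quad\sum_jc_{ij}\le\varrho<1,\label{eq:contr}\\
\|p_{is}(\xi,\cdot)-p_{is}(\xi',\cdot)\|_{L^1}+\P\big\{[f_i(\xi,\wbf)]\ne[f_i(\xi',\wbf)]\big\}\le L\sum_{j\in\Nc_i}|\xi_j-\xi_j'|_*,\label{eq:reg}
\end{gather}
where $L$ is any finite constant. Finally, let $G(k)\le C_0\mu^k$ with $\mu\ge1$ and $\mu^{16}\varrho<1$. Then there is a reset realization whose reset probability and gain are bounded below and above, respectively, by positive constants depending only on the constants, the norm and the bounded set in these hypotheses.
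\end{enumerate}
In case {\rm(ii)}, the left side of~\eqref{eq:main} is therefore $O(N^{-1/2})$ uniformly over all $t\ge1$. For real states, the left side of~\eqref{eq:tv} is $O(\sqrt{t/N})$.
\end{theorem}
\begin{proof}
(i) Generate $\xbf_i(0)$ from $\zeta_{(i,0)}$, and let each site use only its own seed and its parents. A seed $\beta=(j,s)$ with $s\le t$ can then affect $\xbf_i(s+k)$ only if there is a walk of length $k$ from $j$ to $i$. The two layers differ by at most $k+1$. The seed at $(i,t+1)$ affects only $\wbf_i(t)$ and $\xbf_i(t+1)$. Since $\delta_{\alpha\beta}\le2M$, the bound follows.

(ii) Splitting a kernel can destroy contraction, so we split only rarely. Fix a small $\eta>0$. At a site in layers $1,\dots,t$ with parent values $\xi$, choose one of three rules independently of $\xi$:
\begin{itemize}
\item with probability $1-\eta$, output $f_i(\xi,\wbf)$ with a fresh noise $\wbf$;
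\item with probability $\eta\epsilon$, output $c([\xi])+U_\alpha$, where $c$ is the corner in (B2);
\item with probability $\eta(1-\epsilon)$, sample from $\tilde p_\xi=(p(\xi,\cdot)-\epsilon\nu_{c([\xi])})/(1-\epsilon)$.
\end{itemize}
Here $p$ is the transition density of the site, and measures are identified with their densities. The noise layer is split directly. This is a reset realization with reset probability $\eta\epsilon$, and it is local as in (i).

For the third rule we use the Poisson coupling (see~\cite{as}). Let $\zeta_\alpha$ contain a unit-rate Poisson process of triples (location, height, time), with positive heights and times. Output the location of the earliest point under the graph of $\tilde p_\xi$. The outputs for $\xi$ and $\xi'$ agree if the earliest point under $\max\{\tilde p_\xi,\tilde p_{\xi'}\}$ lies under the minimum. Hence they differ with probability at most $\|\tilde p_\xi-\tilde p_{\xi'}\|_{L^1}$. By~\eqref{eq:reg}, the probability that one of the last two rules is used and gives different outputs is at most
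\[
\eta\Big(L\sum_j|\xi_j-\xi_j'|_*+3\cdot1_{\{[\xi]\ne[\xi']\}}\Big).
\]

Resample a seed $\beta$ in a layer $s\le t$, and put
\[
u_k=\max_i\E|\xbf_i(s+k)-\xbf_i^\beta(s+k)|_*,\qquad v_k=\max_i\P\big\{[\xbf_i(s+k)]\ne[\xbf_i^\beta(s+k)]\big\}.
\]
Let $\Delta$ be the diameter of the state set. Later seeds are shared by both copies and independent of their current states, so
\[
u_{k+1}\le\varrho u_k+\eta\Delta D(Lu_k+3v_k),\qquad v_{k+1}\le DLu_k+\eta D(Lu_k+3v_k).
\]
The final step to $\xbf(t+1)$ uses only $f_i$ and obeys the same inequalities. At $\eta=0$ the matrix of this recursion has eigenvalues $\varrho$ and $0$. Choose $\varrho'\in(\varrho,\mu^{-16})$, and then $\eta$ so small that the spectral radius is less than $\varrho'$. With constants $C'$ depending only on the hypotheses, $u_k\le C'\varrho'^{\,k}$. The states are bounded, so $\delta_{\alpha\beta}^8\le C'u_k$ when $\ybf_\alpha=\xbf_i(s+k)$. Counting as in (i),
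\[
\Gamma\le C'\sum_{k\ge0}(k+2)\big(\mu\varrho'^{\,1/16}\big)^k<\infty .
\]
The last assertions follow from Theorems~\ref{thm:main} and~\ref{thm:tv}, with $\eta\epsilon$ in place of $\epsilon$.
\end{proof}

Part (i) gives the rate $N^{-1/2}$ at each fixed time on any bounded-degree graph, with no stability or continuity hypothesis. On graphs of polynomial growth, part (ii) allows every $\varrho<1$, since $\mu$ can be taken close to $1$. On such graphs it covers, for instance, the rate and spiking networks
\[
x_i(s+1)=\tanh\Big(\sum_{j\in\Nc_i}J_{ij}x_j(s)+b_i+w_i(s)\Big),\qquad
x_i(s+1)=1\Big\{\sum_{j\in\Nc_i}J_{ij}x_j(s)+b_i+w_i(s)>0\Big\},
\]
with uniformly bounded $b_i$, independent initial states and i.i.d.\ $\Nc(0,\sigma^2)$ noise. Condition~\eqref{eq:contr} holds if $\sum_j|J_{ij}|\le\varrho$ in the first case and $\sum_j|J_{ij}|\le\varrho\sigma\sqrt{2\pi}$ in the second. Condition~\eqref{eq:reg} holds because the Gaussian density is bounded, has an integrable derivative, and only finitely many cells are involved.

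\subsection{Optimality of the Rates}

\begin{theorem}\longthmtitle{Sharpness of the rate and of the horizon}\label{thm:sharp}
There is a family of scalar networks satisfying Assumption~\ref{as:main}, with $D,\epsilon$ fixed and $\Gamma$ bounded over all $N$ and $t$, with the following properties. The left side of~\eqref{eq:main} is at least $1/(16\sqrt N)$ whenever $Y$ contains $\bar x(t)$. The left side of~\eqref{eq:tv} is at least $1-CN/t$.
\end{theorem}
\begin{proof}
Take independent stationary Markov chains on $(-1,1)$ with transition density
\[
p(x,x')=\tfrac12\big(1+x'(x^2-\tfrac13)\big)\ge\tfrac16 .
\]
They have the form~\eqref{eq:model}, with noise uniform on a cell and $f_i$ the rescaled conditional quantile function. After translating the states by $1$, which does not affect $\bar x$, (B2) holds with a constant corner. Two copies of a chain merge at their first common reset, so $\Gamma$ is bounded.

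Direct integration shows that the uniform law is invariant and that the two-step kernel is uniform. Hence each chain is $1$-dependent. Moreover, $\E[x_i(s+1)|x_i(s)]=(x_i(s)^2-1/3)/3$. Thus the $\bar x(s)$ are uncorrelated with variance $1/3$, while
\[
\E[\bar x(s+1)\bar x(s)^2]=\frac1{3\sqrt N}\Big(\frac15-\frac19\Big)=\frac4{135\sqrt N}.
\]
In particular, $\Lbf Y$ is a multiple of $\bar w(t)$, which is independent of $\bar x(t)$. The variable $F=\bar x(t)^2-1/3$ is a function of $Y$, with $\E F^2=2/9-2/(15N)$. By Cauchy--Schwarz, the left side of~\eqref{eq:main} is at least
\[
\frac{\E[(\bar x(t+1)-\Lbf Y)F]}{\|F\|_2}\ge\frac{4}{135\sqrt N}\cdot\frac3{\sqrt2}>\frac1{16\sqrt N}.
\]

For the second claim we may take $t\ge2$. The statistic $(t-1)^{-1}\sum_{s=1}^{t-1}\bar x(s+1)\bar x(s)^2$ has mean $4/(135\sqrt N)$ under the network and mean $0$ under the Gaussian law. Under both laws its summands are $2$-dependent with bounded variances, so its variance is at most $C/t$. Apply Chebyshev's inequality at the midpoint of the two means.
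\end{proof}

In this example a record of length $t\gg N$ reveals the nonlinearity with high probability. Yet, by Theorem~\ref{thm:main}, exploiting it lowers the mean-square prediction error by only $O(1/N)$, however long the record is.

\section{Linearity of Spatial Averages in Mixing Populations}

Mixing assumptions such as those of~\cite{aan} do not come with a bound on the gain. They are used there to derive a joint CLT for the averages. We now show that, at scale $\sqrt N$, Assumption~\ref{as:main} justifies the remaining step from that CLT to linearity.

\begin{theorem}\longthmtitle{A joint CLT implies linearity under local randomness}\label{thm:mixing}
Fix $t\ge1$, and consider networks satisfying Assumption~\ref{as:main} with $n,m,D,\epsilon$ independent of $N$ and $\sup_{N,i}\|\xbf_i(t+1)\|_2<\infty$. Let $Y=(\bar\xbf(t),\bar\wbf(t))$. Suppose that $(\bar\xbf(t+1),Y)$ is bounded in $L^2$ and converges in law to a Gaussian vector, and let $\Lbf_\infty$ be the regression matrix of this limit. Then
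\[
\big\|\E[\bar\xbf(t+1)\,|\,Y]-\Lbf_\infty Y\big\|_1\to0\qquad\text{as }N\to\infty .
\]
If $\bar\xbf(t)$ and $\bar\wbf(t)$ are independent, then $\Lbf_\infty=[\Abf_\infty(t)\ \Bbf_\infty(t)]$.
\end{theorem}
\begin{proof}
Here $C$ may also depend on the moment bounds and on $\Lbf_\infty$. Work in any reset realization. Add an independent uniform variable on $(-1/2,1/2)$ to each integer-valued sum that defines $Y$. The sum can be recovered by rounding, so this changes neither the conditional mean nor the limit law. Let $R$ be one coordinate of $\bar\xbf(t+1)-\Lbf_\infty Y$.

Fix $\eta\in(0,1)$, and consider the sites $\gamma=(i,s)$ with $i\le\eta N$, $s\in\{t,t+1\}$ and $\chi_\gamma=1$. They are silent. Let $\Gc$ be generated by everything except their $U_\gamma$ and the added uniform variables. Put $R'=\E[R|\Gc]$ and $Y'=\E[Y|\Gc]$. There are at most $2\eta N$ such sites, and each affects at most $D+1$ of the $\ybf_\alpha$. Applying~\eqref{eq:es} with $p=2$ conditionally on $\Gc$ gives
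\[
\|R-R'\|_2^2\le C\eta+C/N .
\]

Given $\Gc$, the coordinates of $\sqrt N(Y-Y')$ are independent centered sums of i.i.d.\ coordinates of $\nu$, plus the added uniform variables. The number of summands, divided by $N$, tends to $\eta\epsilon$ in probability. By the classical local limit theorems for bounded densities and for binomial laws~\cite[Ch.~VII]{petrov} and Scheff\'e's lemma, the conditional law of $Y-Y'$ tends in total variation, in probability, to a nondegenerate centered Gaussian law $\varphi_\eta$. Since $R'$ is bounded in $L^2$,
\[
\sup_{\|\phi\|_\infty\le1}\big|\E[R'\phi(Y)]-\E[R'(\phi*\varphi_\eta)(Y')]\big|\to0 .
\]

From any subsequence, extract a further one along which $(R,Y,R',Y')$ converges in law, say to $(R_\infty,Y_\infty,R'_\infty,Y'_\infty)$. Then $Y_\infty-Y'_\infty$ has law $\varphi_\eta$ and is independent of $(R'_\infty,Y'_\infty)$. Also $\|R_\infty-R'_\infty\|_2\le C\sqrt\eta$ by Fatou's lemma, and $\E[R_\infty|Y_\infty]=0$ by Gaussianity. For fixed $\eta$, the functions $\phi*\varphi_\eta$ are uniformly bounded and uniformly Lipschitz. Skorokhod's representation and the uniform integrability of $R'$ therefore give, uniformly over $\|\phi\|_\infty\le1$,
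\[
\E[R'(\phi*\varphi_\eta)(Y')]\to\E[R'_\infty\phi(Y_\infty)]=\E[(R'_\infty-R_\infty)\phi(Y_\infty)].
\]
The right side is at most $C\sqrt\eta$ in absolute value. Since $\|\E[R|Y]\|_1=\sup_{\|\phi\|_\infty\le1}\E[R\phi(Y)]$, we conclude that $\limsup_N\|\E[R|Y]\|_1\le C\sqrt\eta$. Let $\eta\to0$. The last assertion holds because the limiting covariance of $Y$ is then block diagonal.
\end{proof}

\section{Conclusions}

Decay of correlations alone does not make the conditional mean of a spatial average linear. In bounded-degree networks, a local Doeblin condition supplies what is missing. When the gain is also bounded, linear prediction is optimal up to a mean-square error of order $1/N$, given any number of exact past average states. For real-valued states, the trajectory is then indistinguishable from that of a linear Gaussian system over $o(N)$ steps. Neither order can be improved in general.

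Our estimates hold on average over the conditioning values, not pointwise, and we have not optimized the power of $\Gamma$. Unbounded degrees, normalizations growing faster than $\sqrt N$, and conditioning on past noise averages are not covered.

\begin{thebibliography}{99}\small
\bibitem{aan} S.~Ahmed, H.~F.~Ahmed and E.~Nozari. On the emergence of linear behavior in large-scale dynamical systems via spatial averaging. arXiv preprint, September 2025.
\bibitem{as} O.~Angel and Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv preprint, 2019.
\bibitem{bc} V.~Bally and L.~Caramellino. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2016.
\bibitem{burkholder} D.~L.~Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 1973.
\bibitem{chatterjee} S.~Chatterjee. A new method of normal approximation. \emph{Ann. Probab.} 36, 2008.
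\bibitem{cbm} Y.~Chen, A.~Bu\v{s}i\'c and S.~Meyn. State estimation for the individual and the population in mean field control with application to demand dispatch. arXiv:1504.00088.
\bibitem{cp} I.~Crimaldi and L.~Pratelli. Convergence results for conditional expectations. \emph{Bernoulli} 11, 2005.
\bibitem{dt} P.~S.~Dey and G.~Terlov. Stein's method for conditional central limit theorem. \emph{Ann. Probab.} 51, 2023.
\bibitem{dlly} P.~Doukhan, G.~Lang, S.~Louhichi and B.~Ycart. A functional central limit theorem for interacting particle systems on transitive graphs. arXiv:math-ph/0509041.
\bibitem{fang} X.~Fang, S.-H.~Liu, Z.~Su and X.~Wang. Conditional central limit theorems for exponential random graphs. arXiv:2506.15159.
\bibitem{goggin} E.~M.~Goggin. Convergence in distribution of conditional expectations. \emph{Ann. Probab.} 22, 1994.
\bibitem{gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.
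\bibitem{jaffard} S.~Jaffard. Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7, 1990.
\bibitem{klp} T.~Klein, A.~Lagnoux and P.~Petit. A conditional Berry--Esseen inequality. arXiv:1901.09911.
\bibitem{nozari} E.~Nozari et al. Macroscopic resting-state brain dynamics are best described by linear models. \emph{Nat. Biomed. Eng.} 8, 2024.
\bibitem{nummelin} E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 1978.
\bibitem{pp} M.~D.~Penrose and Y.~Peres. Local central limit theorems in stochastic geometry. \emph{Electron. J. Probab.} 16, 2011.
\bibitem{petrov} V.~V.~Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{rollin} A.~R\"ollin. Symmetric and centered binomial approximation of sums of locally dependent random variables. \emph{Electron. J. Probab.} 13, 2008.
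\bibitem{steck} G.~P.~Steck. Limit theorems for conditional distributions. \emph{Univ. California Publ. Statist.} 2, 1957.
\bibitem{stoyanov} S.~V.~Stoyanov. Stability of linear models under temporal aggregation. \emph{Econometric Theory} 42, 2026; arXiv:2612.50470.
\bibitem{wu} W.~B.~Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 2005.
\bibitem{zabell} S.~L.~Zabell. Rates of convergence for conditional expectations. \emph{Ann. Probab.} 8, 1980.
\end{thebibliography}

\end{document}
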